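# All Strict Finite-Memory IQCs with Terminal Cost for Slope-Restricted Gradients, and Exact Invariance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe, by a hierarchy of linear matrix inequalities, all strict finite-memory integral quadratic constraints (IQCs) with a terminal cost that hold for exponentially weighted slope-restricted gradients in any fixed dimension. The O'Shea-Zames-Falb constraints of Scherer (2023) lie in the lowest level. With multipliers that may vary during a finite initial phase, the hierarchy certifies every ellipsoidal output bound that holds robustly, with a margin, for a strictly proper discrete-time loop. The lowest level suffices for bounds that hold uniformly in the dimension. Time-invariant IQCs, whatever their filter, can miss these bounds by an arbitrarily large factor.

## 1. INTRODUCTION

This paper concerns the feedback loop formed by the linear system
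$$x_{t+1}=Ax_t+Bw_t,\quad z_t=Cx_t,\quad y_t=C_px_t\tag{1}$$
with $A\in\mathbb R^{n\times n}$ and the nonlinearity $w_t=\nabla f(z_t)$. About $f:\mathbb R^d\to\mathbb R$ we only know that its gradient vanishes at zero and is slope-restricted to a bounded interval $[m,L]$. We wish to guarantee decay of the state with a rate $\rho>0$, and to find the ellipsoids of initial states from which $y$ never leaves the unit ball.

Multiplying all signals by $\rho^{-t}$ and keeping their names gives the weighted loop
$$x_{t+1}=\rho^{-1}(Ax_t+Bw_t),\quad z_t=Cx_t,\quad y_t=C_px_t,\quad w=\Delta^f_\rho(z),\tag{2}$$
where $\Delta_\rho^f(z)_t:=\rho^{-t}\nabla f(\rho^tz_t)$. To analyze it, one passes $(z,w)$ through a filter
$$\xi_{t+1}=A_\Psi\xi_t+B_\Psi\,\mathrm{col}(z_t,w_t),\quad v_t=C_\Psi\xi_t+D_\Psi\,\mathrm{col}(z_t,w_t),\quad \xi_0=0,\tag{3}$$
and establishes an integral quadratic constraint (IQC) with a terminal cost (Scherer and Veenman, 2018):
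$$\sum_{t=0}^{T-1}v_t^\top Pv_t\ge \xi_T^\top Z\xi_T\quad\text{for all }T\in\mathbb N.\tag{4}$$
Scherer (2023, Theorem 7) constructs such IQCs from O'Shea-Zames-Falb (OZF) multipliers, and his Theorem 8 turns them into linear matrix inequalities (LMIs) for invariance. These are sufficient conditions, for pairs $(P,Z)$ of one particular bilinear structure.

For stability and $\rho=1$, the OZF test is exact after a Kronecker lifting of the loop (Kharitenko and Scherer, 2024), but not for $d=1$ (Kharitenko, 2026). The latter paper describes all static quadratic constraints for $d=1$ through copositivity and uses them with $Z=0$. Its Remark 5 raises the problem of adding terminal costs, and notes that the OZF argument does not readily extend. Exact transient bounds are available on finite horizons in large dimension (Taylor et al., 2017; Abdelsamed et al., 2026).

Our main contribution, Theorem 6, replaces Scherer's construction by a characterization. It covers arbitrary quadratic running and terminal costs of finite memory, for every $d$ and $\rho$, and is necessary and sufficient for strict IQCs. By Theorem 8, no single LMI describes all valid IQCs once the memory is at least ten.

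Our IQCs may vary during a finite initial phase. With this freedom they certify every invariance bound that holds with a margin (Theorem 9). For observable loops and peak bounds that are uniform in $d$, one finite LMI system yields all such ellipsoids (Corollary 10). Without the initial phase, even the family of all valid IQCs (3)-(4) can lose an arbitrarily large factor (Theorem 11).

Several ingredients are borrowed. Storage functions on a window of past samples and function values are from Van Scoy and Lessard (2022). Sum-of-squares multipliers for interpolation inequalities were used by Tan et al. (2021).

Section 2 describes finite windows of the nonlinearity, and Section 3 the quadratic constraints on them. Section 4 contains the main result. Section 5 applies it to invariance, and Section 6 quantifies the gain in two examples.

**Notation.** We write $t\wedge\nu:=\min\{t,\nu\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. A square matrix is doubly hyperdominant (d.h.d.) if its off-diagonal entries are nonpositive and its row and column sums are nonnegative (Willems and Brockett, 1968). A form is a homogeneous polynomial, and SOS means sum of squares. A form is *positive* on a cone if it is positive at all nonzero points of the cone.

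## 2. WINDOWS OF SLOPE-RESTRICTED MAPS

Fix $\rho>0$ and $-\infty<m<L<\infty$. With $q(u):=\frac12\|u\|^2$, set $f_m:=f-mq$ and $f^L:=Lq-f$. The class $\mathcal S^0_{m,L}$ consists of all differentiable $f$ such that $f_m$ and $f^L$ are convex and $\nabla f(0)=0$. We normalize $f(0)=0$. By (Scherer, 2023, Theorem 5), the function $V:=(L-m)f_m-q(\nabla f_m)$ satisfies
$$V(u)-V(u')\le\nabla f_m(u)^\top[\nabla f^L(u)-\nabla f^L(u')]\quad\text{for all }u,u'\in\mathbb R^d.\tag{5}$$
Note that $V(0)=0$.

We encode $(z_t,w_t)$, invertibly, as
$$\zeta_t=\mathrm{col}(a_t,b_t):=\mathrm{col}(Lz_t-w_t,\;w_t-mz_t).$$
The signal $\zeta$ is *admissible* if $w=\Delta_\rho^f(z)$ for some $f\in\mathcal S^0_{m,L}$. In that case we put $\varphi_t:=\rho^{-2t}V(\rho^tz_t)$. Admissibility is preserved if samples are replaced by zero. It is also preserved by a left shift of $s$ steps, which replaces $f$ by $\rho^{-2s}f(\rho^s\,\cdot)$.

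For $g=\mathrm{col}(a_1,b_1,\dots,a_h,b_h)\in\mathbb R^{2dh}$ and distinct nodes $i,j\in\{\star,1,\dots,h\}$, define
$$\gamma_{ij}(g):=\rho^ib_i^\top(\rho^ia_i-\rho^ja_j).$$
The node $\star$ stands for the origin, and signal terms with this index are zero. Thus $\gamma_{i\star}=\rho^{2i}b_i^\top a_i$ and $\gamma_{\star j}=0$. For a directed cycle $\mathfrak c$ through distinct nodes, let $\gamma_{\mathfrak c}$ be the sum of $\gamma_{ij}$ over its edges. This defines the closed cone
$$\mathcal G_h:=\{g\mid\gamma_{\mathfrak c}(g)\ge0\text{ for all cycles }\mathfrak c\}.$$
The following is a version of the interpolation theorem of Taylor et al. (2017).

**Lemma 1.** *For each $s\ge-1$, the windows $\mathrm{col}(\zeta_{s+1},\dots,\zeta_{s+h})$ of admissible signals are exactly the elements of $\mathcal G_h$.*

**Proof.** For such a window $g$, inequality (5) gives
$$\gamma_{ij}(g)\ge\rho^{2i}\varphi_{s+i}-\rho^{2j}\varphi_{s+j}.\tag{6}$$
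The right-hand sides cancel along cycles, so $g\in\mathcal G_h$.

Conversely, let $g\in\mathcal G_h$. The pairs $(0,0)$ and $\rho^{s+i}(a_i,b_i)$ are cyclically monotone. Hence they lie in the graph of $\partial\psi$ for a closed proper convex $\psi$ (Rockafellar, 1970, Theorem 24.8). For its Moreau envelope $\hat\psi$, both $\hat\psi$ and $q-\hat\psi$ are convex, and $\nabla\hat\psi(a+b)=b$ whenever $b\in\partial\psi(a)$ (ibid., Theorem 31.5). Up to a constant,
$$f(u):=mq(u)+\hat\psi((L-m)u)/(L-m)$$
therefore belongs to $\mathcal S^0_{m,L}$. It generates $g$ from the inputs $z_{s+i}=(a_i+b_i)/(L-m)$. ∎

## 3. STATIC QUADRATIC CONSTRAINTS OF ANY DEGREE

**Definition 2.** For $r\in\mathbb N_0$, the cone $\mathcal K_h^r$ consists of all pairs of a symmetric $\Pi\in\mathbb R^{2dh\times2dh}$ and $p\in\mathbb R^h$ for which there are SOS forms $\sigma_{ij}(g)$ of degree $2r$ such that
$$\|g\|^{2r}g^\top\Pi g-\sum_{i\ne j}\sigma_{ij}\gamma_{ij}\ \text{ is SOS},\qquad \rho^{2i}\sum_{j\ne i}(\sigma_{ij}-\sigma_{ji})=p_i\|g\|^{2r}\quad(i=1,\dots,h).\tag{7}$$
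The sums include the node $\star$.

For fixed $r$, this is an LMI system of size polynomial in $dh$. We regard $\sigma_{ij}$ as the weight of an edge, so that $p$ records the scaled net outflows.

For $r=0$ and $p=0$, the weights correspond one-to-one to the d.h.d. matrices $M$. The matrix $M$ has off-diagonal entries $-\sigma_{ij}$, row sums $\sigma_{i\star}$ and column sums $\sigma_{\star j}$, and
$$\sum_{i\neq j}\sigma_{ij}\gamma_{ij}=\sum_{i,j=1}^hM_{ij}\rho^{i+j}b_i^\top a_j.\tag{8}$$
Higher degrees let this matrix depend on the signal.

**Lemma 3.**

*(a) If $(\Pi,p)\in\mathcal K^r_h$, then $g^\top\Pi g\ge\sum_ip_i\varphi_{s+i}$ for every window $g$ as in Lemma 1.*

*(b) If $g^\top\Pi g$ is positive on $\mathcal G_h$, then $(\Pi,0)\in\mathcal K_h^r$ for all sufficiently large $r$.*

**Proof.** (a) For $g\ne0$, combine (6) and (7) and divide by $\|g\|^{2r}$. For $g=0$, both sides vanish.

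(b) The form is positive on $\{g\mid\|g\|=1,\ \gamma_{\mathfrak c}(g)\ge0\text{ for all }\mathfrak c\}$. By the theorem of Putinar (1993), there are SOS polynomials such that $g^\top\Pi g=\sigma_0+\sum_{\mathfrak c}\sigma_{\mathfrak c}\gamma_{\mathfrak c}$ on the unit sphere. Averaging over $\pm g$ replaces the square of a polynomial by the sum of the squares of its even and odd parts.

Multiplying terms by powers of $\|g\|^2$ changes nothing on the sphere. For any large $r$, it turns $\sigma_0$ and $\sigma_{\mathfrak c}$ into SOS forms of degrees $2r+2$ and $2r$. By homogeneity, $\|g\|^{2r}g^\top\Pi g=\sigma_0+\sum\sigma_{\mathfrak c}\gamma_{\mathfrak c}$ then holds everywhere. Let $\sigma_{ij}$ be the sum of $\sigma_{\mathfrak c}$ over the cycles containing the edge $(i,j)$. All net outflows vanish, which gives (7). ∎

If $\Pi=\Pi_0\otimes I_d$ and $r=0$, condition (7) does not depend on $d$. We now determine when this lowest level captures all such constraints. Its failure for $d=1$, $h=2$ was shown by Kharitenko (2026).

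**Theorem 4.** *The implication*
$$g^\top(\Pi_0\otimes I_d)g\ge0\ \text{ on }\mathcal G_h\quad\Longrightarrow\quad(\Pi_0\otimes I_d,0)\in\mathcal K_h^0$$
*holds for all symmetric $\Pi_0\in\mathbb R^{2h\times 2h}$ if and only if $d\ge h$.*

**Proof.** After rescaling the samples we may take $\rho=1$. The cycle inequalities are linear in the Gram matrix of $a_1,b_1,\dots,a_h,b_h$. Let $\mathcal C$ be the cone of positive semidefinite matrices satisfying them. Let $\mathcal C_d\subset\mathcal C$ be the convex cone generated by the Gram matrices of the elements of $\mathcal G_h$. It is closed, being generated by a compact set of matrices with trace one.

Let $d\ge h$, and write an element of $\mathcal C$ as the Gram matrix of vectors $a_i,b_i$. Split $b_i=b_i'+b_i''$, where $b_i'$ is the orthogonal projection onto the span of the $a_j$. The Gram matrix is the sum of those of $(a_i,b_i')_i$ and $(0,b_i'')_i$. Each family satisfies the cycle inequalities and spans at most $h$ dimensions. Hence $\mathcal C=\mathcal C_d$, and the premise says that $\Pi_0$ is in the dual cone of $\mathcal C$.

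The cycle constraints are polyhedral and are met by the positive definite matrix $I$. The dual cone therefore consists of the sums of a positive semidefinite matrix and a nonnegative combination of cycle forms (Rockafellar, 1970, Theorem 20.1). This is (7).

Now let $d<h$. Take a basis $a_1,\dots,a_h$ of $\mathbb R^h$ with no two vectors orthogonal. Define $b_i$ by $b_i^\top a_j=-\delta_{j,i+1}$, with indices modulo $h$. All $\gamma_{ij}$ are nonnegative, so the Gram matrix $\Gamma=U^\top U$, with $U=(a_1,b_1,\dots,a_h,b_h)$, lies in $\mathcal C$.

Suppose $\Gamma$ is a sum of elements of $\mathcal C$. Each summand has the form $U^\top YU$ with $Y\succeq0$, and it annihilates every cycle form that $\Gamma$ annihilates. The cycles $(\star,i)$ and $(\star,i,j)$ give $b_i^\top Ya_j=0$ for all $j\ne i+1$. Thus every $a_j$ is an eigenvector of $Y$. No two of them are orthogonal, so $Y$ is a multiple of $I$.

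Each nonzero summand hence has rank $h>d$, and $\Gamma\notin\mathcal C_d$. Separation yields a $\Pi_0$ that satisfies the premise and has $\mathrm{trace}(\Pi_0\Gamma)<0$. This rules out (7) with $r=0$. ∎

Degree one already gives new constraints. Let $d=\rho=1$, $h=2$ and $e:=\mathrm{col}(b_1-a_1+2a_2,\;b_2-a_2+2a_1)$. On the subspace $e=0$,
$$-a_1a_2\|g\|^2=3a_2^2\gamma_{1\star}+3a_1^2\gamma_{2\star}+2a_1^2a_2^2 .$$
The difference of the two sides is thus a bilinear form in $e\otimes g$ and $g\otimes g$. Completing squares and setting $\sigma_{\star i}=\sigma_{i\star}$ shows that $-a_1a_2+\frac1{20}\|g\|^2+\tau\|e\|^2$ defines an element of $\mathcal K_2^1$ with $p=0$ for large $\tau$. It is not in $\mathcal K_2^0$. Indeed, its two-dimensional lift is negative at the point of $\mathcal G_2$ with $\|a_1\|^2=\|a_2\|^2=2$, $a_1^\top a_2=1$ and $e=0$.

## 4. ALL STRICT IQCs WITH TERMINAL COST

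For $\nu\in\mathbb N$, we use the filter that stores the last $\nu$ samples, as far as they exist:
$$\xi_t:=\mathrm{col}(\zeta_{t-(t\wedge\nu)},\dots,\zeta_{t-1}),\qquad v_t:=\mathrm{col}(\xi_t,\zeta_t).$$
An *IQC of memory $\nu$* is given by symmetric matrices $P_t$, $Z_t$ of matching sizes that are constant for $t\ge\nu$. Here $\xi_0$ and $Z_0$ are empty. Consider the inequality
$$\sum_{t=0}^{T-1}v_t^\top P_tv_t-\xi_T^\top Z_T\xi_T\ \ge\ \varepsilon\sum_{t=0}^{T-1}\|v_t\|^2\tag{9}$$
for all $T\in\mathbb N$ and all admissible signals. The IQC is *valid* if (9) holds with $\varepsilon=0$, and *strict with margin $\varepsilon$* if it holds with $\varepsilon>0$.

Every IQC (3)-(4) with nilpotent $A_\Psi$ is of this type. Padding with zeros raises the memory without changing the left-hand side of (9).

Let $J_t^-:=(I_{t\wedge\nu}\ \ 0)$ and $J_t^+:=(0\ \ I_{(t+1)\wedge\nu})$, both with $(t\wedge\nu)+1$ columns. With $\mathbf J_t^\pm:=J_t^\pm\otimes I_{2d}$, we have $\xi_t=\mathbf J_t^-v_t$ and $\xi_{t+1}=\mathbf J_t^+v_t$. For sequences of matrices and vectors, define the increments
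$$D_tH:=(\mathbf J_t^+)^\top H_{t+1}\mathbf J_t^+-(\mathbf J_t^-)^\top H_t\mathbf J_t^-,\qquad D_tp:=(J_t^+)^\top p_{t+1}-(J_t^-)^\top p_t.$$

**Definition 5.** A *certificate of degree $r$* for an IQC of memory $\nu$ is a sequence $(H_t,p_t)$, empty for $t=0$ and constant for $t\ge\nu$, such that
$$(H_t,p_t)\in\mathcal K_t^r\quad(t=1,\dots,\nu),\tag{10}$$
$$\big(P_t-D_t(Z+H),\,-D_tp\big)\in\mathcal K^r_{t+1}\quad(t=0,\dots,\nu).\tag{11}$$

These are finitely many LMIs, jointly in $P$, $Z$, $H$, $p$ and the multipliers in (7).

We will twice use the following sum and its increment, for a scalar sequence $\pi$:
$$\Lambda^N_t(\pi):=\sum_{k=1}^{t\wedge N}(N+1-k)\pi_{t-k},\qquad \Lambda_t^N(\pi)-\Lambda^N_{t+1}(\pi)=\sum_{k=0}^{t\wedge N}\pi_{t-k}-(N+1)\pi_t.\tag{12}$$

**Theorem 6.** *Let $d\in\mathbb N$ and $\rho>0$.*

*(a) Every IQC with a certificate is valid.*

*(b) Let an IQC of memory $\nu$ be strict with margin $\varepsilon$, and put*
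$$\kappa:=\max_t\|P_t-D_tZ-\varepsilon I\|,\qquad N:=\nu+1+\lfloor4\nu\kappa/\varepsilon\rfloor.$$
*Regarded as an IQC of memory $N$, it has a certificate of some degree.*

*(c) If, in (b), all $P_t$ and $Z_t$ have the form $(\cdot)\otimes I_d$ and $d>N$, then degree zero suffices. The IQC is then valid in every dimension.*

*(d) Each IQC in (Scherer, 2023, Theorem 7), with filter lengths $\nu_1,\nu_2$, has a certificate of degree zero and memory $\max\{\nu_1,\nu_2,1\}$.*

*In particular, an IQC is strict if and only if, for some $\varepsilon>0$, the IQC given by $P_t-\varepsilon I$ and $Z_t$ has a certificate after padding.*

**Proof.** (a) Take an admissible signal and let $\phi_t$ collect the values $\varphi_k$ of the samples in $\xi_t$. Put $W_t:=\xi_t^\top H_t\xi_t-p_t^\top\phi_t$, so that $W_0=0$. By Lemma 3(a), condition (10) gives $W_t\ge0$, and (11) gives
$$v_t^\top(P_t-D_tZ)v_t\ge W_{t+1}-W_t$$
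for all $t$. Summation shows that the left-hand side of (9) is at least $W_T\ge0$.

(b) The idea is a Fejér-type average of (9) over the starting time of the signal. Let $Q_t:=P_t-D_tZ-\varepsilon I$ and $\ell:=N-\nu>4\nu\kappa/\varepsilon$. For $s\in\mathbb Z$, let $v_t^s$ be $v_t$ with all samples before time $s$ replaced by zero. Define
$$\Phi(s,T):=\sum_{t=0}^{T-1}(v_t^s)^\top Q_tv_t^s,\qquad U_T:=\frac1\ell\sum_{s=T-\ell+1}^{T}\Phi(s,T).$$
Then $U_T$ is a quadratic form in at most $\ell-1$ samples directly preceding $T$. For $T\ge N$, only matrices $Q_t$ with $t>\nu$ contribute, so this form does not depend on $T$.

Let $\zeta$ be admissible. Its truncations are admissible too, so (9) gives $\Phi(s,T)\ge0$ and $U_T\ge0$. Since $\Phi(T+1,T+1)=0$,
$$U_{T+1}-U_T=\frac1\ell\sum_{s=T-\ell+1}^{T}(v_T^s)^\top Q_Tv_T^s-\frac1\ell\,\Phi(T-\ell+1,T+1).$$
We have $v_T^s=v_T$ for $s\le T-\nu$. Hence at most $\nu$ summands differ from $v_T^\top Q_Tv_T$, each by at most $2\kappa\|v_T\|^2$. Therefore
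$$U_{T+1}-U_T\le v_T^\top Q_Tv_T+\tfrac\varepsilon2\|v_T\|^2\le v_T^\top(P_T-D_TZ)v_T-\tfrac\varepsilon2\|\zeta_T\|^2.\tag{13}$$

From now on, $\xi$, $v$ and $D$ refer to memory $N$. With $\pi_t:=\|\zeta_t\|^2$, define $p:=0$ and
$$\xi_T^\top H_T\xi_T:=U_T+\tfrac{\varepsilon}{4N}\Lambda_T^N(\pi).$$
By (12) and (13), all admissible signals satisfy
$$\xi_T^\top H_T\xi_T\ge\tfrac{\varepsilon}{4N}\|\xi_T\|^2,\qquad v_T^\top\big(P_T-D_T(Z+H)\big)v_T\ge\tfrac\varepsilon{4N}\|v_T\|^2.$$
For $T\le N$, Lemma 1 shows that these forms are positive on $\mathcal G_T$ and $\mathcal G_{T+1}$, respectively. Lemma 3(b) yields (10)-(11) with a common degree.

(c) The forms in (b) inherit the Kronecker structure and involve at most $N+1\le d$ samples. We can thus use Theorem 4 in place of Lemma 3(b). The resulting conditions do not depend on $d$, and (a) applies in every dimension.

(d) Let $\nu=\max\{\nu_1,\nu_2,1\}$. The proof of the cited theorem writes the left-hand side of (9) as $\sum_{i,j=0}^{T-1}M^{(T)}_{ij}\rho^{i+j}b_i^\top a_j$ with a d.h.d. matrix $M^{(T)}$. After reindexing the terminal parameter $E$,
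$$\rho^{i+j}M^{(T)}_{ij}=2(\lambda_{i-j}-E_{T-i,T-j}),$$
where $\lambda_k=0$ for $|k|>\nu$, and $E_{kl}=0$ unless $k,l\le\nu$. As in (8), this gives nonnegative edge weights on $\{\star,0,\dots,T-1\}$ with zero net outflows.

Let $T\ge2\nu$. Call an edge *recent* if both ends lie in $\{\star,T-\nu,\dots,T-1\}$, and *old* otherwise. Let $\xi_T^\top H_\nu\xi_T$ be the sum of $\sigma_{ij}\gamma_{ij}$ over the recent edges, and let $p_\nu$ be their scaled net outflow. By the Toeplitz structure, neither depends on $T$. By construction, $(H_\nu,p_\nu)\in\mathcal K_\nu^0$. The scaled net outflow of the old edges is $-p_\nu$ at the last $\nu$ nodes and zero at the earlier ones.

When $T$ increases by one, the old edges keep their weights because of the band structure. The only additional old edges of nonzero weight join $T-\nu$ to a node in $\{\star,T-\nu+1,\dots,T\}$. Their sum of $\sigma_{ij}\gamma_{ij}$ hence equals $v_T^\top(P_\nu-D_\nu(Z+H))v_T$, and their scaled net outflow is $-D_\nu p$. This is (11) for $t=\nu$.

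The conditions for $t<\nu$ follow by setting the oldest $\nu-t$ samples to zero, which merges their nodes with $\star$.

For the final claim, note that if the margin is $2\varepsilon$, then subtracting $\varepsilon I$ leaves the margin $\varepsilon$. Now apply (b) and (a). ∎

Stable filters of infinite memory produce no stronger strict constraints.

**Corollary 7.** *Let $A_\Psi$ be Schur stable, and suppose that (4) holds for all admissible signals with $\varepsilon\sum_{t<T}\|\zeta_t\|^2$, $\varepsilon>0$, added on the right. Then there is an IQC with a certificate whose left-hand side in (9) is a lower bound on $\sum_{t<T}v_t^\top Pv_t-\xi_T^\top Z\xi_T$ for all signals, admissible or not.*

**Proof.** By telescoping, the latter expression equals $\sum_{t<T}R(\xi_t,\zeta_t)$ for a fixed quadratic form $R$. Define $\xi'$ by truncating the impulse response from $\zeta$ to $\xi$ after $\nu$ terms. This response is summable. By Young's inequality, for large $\nu$, replacing $\xi$ by $\xi'$ changes the sum by at most $\frac\varepsilon3\sum_{t<T}\|\zeta_t\|^2$, for all signals and all $T$.

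The running cost $R(\xi_t',\zeta_t)-\frac\varepsilon3\|\zeta_t\|^2$ therefore gives the required lower bound. It defines a strict IQC with margin $\varepsilon/(3\nu+3)$, to which Theorem 6(b) applies. ∎

A hierarchy cannot be avoided in a complete description. Recall that a *spectrahedral shadow* is a linear image of the solution set of an LMI.

**Theorem 8.** *For all $d$, $\rho$ and $\nu\ge10$, the set of valid IQCs of memory $\nu$ is not a spectrahedral shadow.*

**Proof.** Spectrahedral shadows are preserved under linear sections, linear images and conic duality (Netzer and Plaumann, 2023). Suppose the set were one. Restrict to $P=0$, to $Z_t=0$ for $t<\nu$, and to matrices $Z_\nu$ that involve only the last ten samples. By Lemma 1, validity then means that $-Z_\nu$ is nonnegative on $\mathcal G_{10}$. By duality, the closed convex cone $\mathcal M$ of all sums of matrices $gg^\top$ with $g\in\mathcal G_{10}$ is a shadow. After rescaling, we take $\rho=1$.

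List the ten pairs $i<j$ from $\{1,\dots,5\}$ as $(i_k,j_k)$, and fix a unit vector $u\in\mathbb R^d$. Define an injective linear map $s\mapsto g(s)$ on $\mathbb R^5$ by
$$a_k=(s_{i_1}+\dots+s_{i_k})u,\qquad b_k=(s_{j_1}+\dots+s_{j_k})u.$$
If $g(s)\in\mathcal G_{10}$, the cycles $(\star,1)$ and $(k-1,k)$ give $s_is_j\ge0$ for all $i,j$. Hence $s\ge0$ or $s\le0$. Conversely, such an $s$ produces similarly ordered sequences along $u$, so $g(s)\in\mathcal G_{10}$.

The matrices in $\mathcal M$ with range in $g(\mathbb R^5)$ thus form a linear copy of the completely positive cone of order five. Its dual, the copositive cone of order five, is not a spectrahedral shadow (Bodirsky et al., 2022). This is a contradiction. ∎

## 5. GUARANTEEING INVARIANCE WITHOUT CONSERVATISM

Fix $\alpha,\beta\ge0$. We call a symmetric matrix $X$ a *strict bound* if there is some $\varepsilon>0$ such that all trajectories of (2), for all $f\in\mathcal S^0_{m,L}$, satisfy
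$$\alpha\sum_{t=0}^{T-1}\|y_t\|^2+\beta\|y_T\|^2+\varepsilon\sum_{t=0}^T\|x_t\|^2\le x_0^\top Xx_0\quad\text{for all }T\in\mathbb N_0.\tag{14}$$
For $C_p=C$, this is the property established in the proof of (Scherer, 2023, Theorem 8). It implies
$$\sum_{t=0}^\infty\|x_t\|^2\le c\|x_0\|^2\tag{15}$$
for some $c\ge1$, and hence decay of the unweighted state with rate $\rho$. If $\beta=1$ and $\rho\le1$, the unweighted output stays in the unit ball whenever $x_0^\top Xx_0\le1$.

Little is lost by requiring strictness. If (15) holds and $X$ satisfies (14) without a margin, then $X+c\varepsilon I$ satisfies it with margin $\varepsilon$.

The test uses symmetric matrices $\mathcal X_0=X,\mathcal X_1,\dots,\mathcal X_\nu=\mathcal X_{\nu+1}$. For $t=0,\dots,\nu$ and free vectors $\xi\in\mathbb R^{2dt}$, $x$, $w$, put
$$\eta=\mathrm{col}(\xi,x),\quad v=\mathrm{col}(\xi,\,LCx-w,\,w-mCx),\quad\eta_+=\mathrm{col}\big(\mathbf J_t^+v,\,\rho^{-1}(Ax+Bw)\big).$$
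We impose the LMIs which express that
$$\eta_+^\top\mathcal X_{t+1}\eta_+-\eta^\top\mathcal X_t\eta+v^\top P_tv+\alpha\|C_px\|^2<0\quad\text{for }(\eta,w)\ne0,\tag{16}$$
$$\beta\|C_px\|^2<\eta^\top\mathcal X_t\eta+\xi^\top Z_t\xi\quad\text{for }\eta\neq0.\tag{17}$$

**Theorem 9.** *The matrix $X$ is a strict bound if and only if (10), (11), (16), (17) are feasible with $\mathcal X_0=X$ for some memory $\nu$ and degree $r$.*

*If $X$ is a strict bound, the memory can be chosen as follows. Let $c$ satisfy (15), and let $\vartheta>0$ satisfy*
$$\alpha\sum_{t=0}^\infty\|y_t\|^2+\vartheta\|x_0\|^2\le x_0^\top Xx_0\tag{18}$$
*along all trajectories. Put $\omega:=1+(\alpha+\beta)\|C_p\|^2$ and pick $j\in\mathbb N$ with $4^j>6\omega c/\vartheta$. Then $\nu=(j+1)\lceil4c^2\rceil$ suffices.*

One can always take $\vartheta=\varepsilon$. For a fixed loop, the memory is thus $O(\log(1/\varepsilon))$.

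**Proof.** For sufficiency, sum (16) along a trajectory, and use (9) from Theorem 6(a) together with (17). The finitely many strict inequalities provide a common $\varepsilon$ in (14).

Necessity is proved in three steps. The first uses the finite-step construction of Lyapunov functions (Geiselhart et al., 2014). The second is a Finsler-type penalization, as in the full-block S-procedure (Scherer, 2001).

*Step 1: a storage function along trajectories.* We may assume $\varepsilon\le\vartheta$. Let $\ell:=\lceil4c^2\rceil$ and $\delta:=4^{-j}$. Shifted trajectories are trajectories, so (15) gives $\|x_\ell\|^2\le c\|x_t\|^2$ for $t\le\ell$. Summing yields $(\ell+1)\|x_\ell\|^2\le c^2\|x_0\|^2$. Hence
$$\|x_{t+\ell}\|^2\le\tfrac14\|x_t\|^2,\qquad\sum_{t\ge j\ell}\|x_t\|^2\le c\delta\|x_0\|^2.\tag{19}$$
Define quadratic forms in $x_{t-(t\wedge\nu)},\dots,x_t$ by
$$S_t:=x_0^\top Xx_0-\alpha\sum_{k<t}\|y_k\|^2-\frac{\varepsilon t}{2\nu}\|x_0\|^2\qquad(t<\nu),$$
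$$S_t:=\omega\Big(\|x_t\|^2+(1-\delta)\sum_{k=0}^{\ell-1}\|x_{t-k}\|^2+\delta\sum_{k=0}^{\nu}\|x_{t-k}\|^2\Big)\qquad(t\ge\nu).$$
We claim that all trajectories with $x_0\ne0$ satisfy
$$S_t>\beta\|y_t\|^2,\qquad S_t-S_{t+1}>\alpha\|y_t\|^2\qquad(t=0,\dots,\nu).\tag{20}$$
The first inequality follows from (14) for $t<\nu$, and from the choice of $\omega$ for $t=\nu$. The second is immediate for $t<\nu-1$. For $t=\nu-1$, we use (15), (18) and (19) to get
$$S_\nu\le3\omega c\delta\|x_0\|^2<\tfrac\vartheta2\|x_0\|^2\le S_{\nu-1}-\alpha\|y_{\nu-1}\|^2.$$
For $t=\nu$, (19) and $\delta\le\frac14$ give
$$\frac{S_\nu-S_{\nu+1}}\omega=\|x_\nu\|^2-2\|x_{\nu+1}\|^2+(1-\delta)\|x_{\nu+1-\ell}\|^2+\delta\|x_0\|^2\ge\|x_\nu\|^2+\delta\|x_0\|^2.$$
This proves (20).

*Step 2: releasing the system equations.* Fix $t\le\nu$ and regard $x_0,\dots,x_t,\zeta_0,\dots,\zeta_t$ as independent variables. Decode $(z_k,w_k)$ from $\zeta_k$, and set $y_k:=C_px_k$ and $x_{t+1}:=\rho^{-1}(Ax_t+Bw_t)$. Introduce the penalties
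$$\pi_k:=\|z_k-Cx_k\|^2+\|x_{k+1}-\rho^{-1}(Ax_k+Bw_k)\|^2.$$
If $v_t\in\mathcal G_{t+1}$ and $\pi_0=\dots=\pi_t=0$, the variables form the beginning of a trajectory by Lemma 1. They all vanish if $x_0=0$. By (20) and compactness of the unit sphere, the form
$$F_t:=S_t-S_{t+1}-\alpha\|y_t\|^2+\tau\sum_{k=0}^t\pi_k$$
is therefore positive on the closed cone $\{v_t\in\mathcal G_{t+1}\}$ for large $\tau$.

Put $\hat S_t:=S_t+\tau\Lambda_t^\nu(\pi)$. In the same way, $F_t':=\hat S_t-\beta\|y_t\|^2$, a form in $x_0,\dots,x_t,\xi_t$, is positive on $\{\xi_t\in\mathcal G_t\}$ for large $\tau$. We fix one $\tau$ for all $t\le\nu$. By (12),
$$\hat S_t-\hat S_{t+1}-\alpha\|y_t\|^2=F_t\quad\text{whenever }z_t=Cx_t.\tag{21}$$

*Step 3: eliminating the states.* Let $\chi$ denote the vector of all arguments of the form in question. Choose $\mu>0$ so small that $F_t-\mu\|\chi\|^2$ and $F'_t-\mu\|\chi\|^2$ remain positive on the above cones. Since $0\in\mathcal G_h$, these forms and $\hat S_t$ are positive definite in the states. The following minima are thus attained and are quadratic forms:
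$$v_t^\top P_tv_t:=\min_{x_0,\dots,x_t}\big(F_t-\mu\|\chi\|^2\big),\qquad-\xi_t^\top Z_t\xi_t:=\min_{x_0,\dots,x_t}\big(F_t'-\mu\|\chi\|^2\big),$$
$$\eta^\top\mathcal X_t\eta:=\min_{x_0,\dots,x_{t-1}}\hat S_t\quad\text{for }\eta=\mathrm{col}(\xi_t,x_t).$$
The matrices $P_t$ and $-Z_t$ are positive on $\mathcal G_{t+1}$ and $\mathcal G_t$, respectively. By Lemma 3(b), $H=-Z$ and $p=0$ form a certificate. Also $\mathcal X_0=X$.

Given $(\eta,w)$, set $z_t=Cx_t$ and $w_t=w$, and insert the past states that minimize $\hat S_t$. Then $\eta_+^\top\mathcal X_{t+1}\eta_+\le\hat S_{t+1}$. This includes $t=\nu$, because $\hat S_{\nu+1}$ is the time shift of $\hat S_\nu$. By (21), the left-hand side of (16) is at most $v^\top P_tv-F_t\le-\mu\|\chi\|^2$. The same past states give
$$\eta^\top\mathcal X_t\eta+\xi^\top Z_t\xi-\beta\|C_px\|^2=F_t'+\xi^\top Z_t\xi\ge\mu\|\eta\|^2,$$
which is (17). ∎

Models of optimization algorithms have Kronecker structure, and their bounds should not depend on the dimension. Given (1) with $d=1$, we call $X$ a *dimension-free strict bound* if (14) holds, with one $\varepsilon$ for all $d$, after $A,B,C,C_p,X$ are tensored with $I_d$.

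**Corollary 10.** *The matrix $X$ is a dimension-free strict bound if and only if the test of Theorem 9 for $d=1$ is feasible with degree zero and some memory $\nu$.*

*If $\alpha=0$, $\beta>0$ and $(A+mBC,C_p)$ is observable, one $\nu$ works for all $X$. The dimension-free strict bounds are then exactly the matrices $\mathcal X_0$ in the solutions of a single LMI system with $O(\nu(\nu+n)^2)$ unknowns.*

**Proof.** A solution of degree zero can be tensored with $I_d$ without changing its margins. This proves sufficiency.

Conversely, for a dimension-free strict bound, $c$, $\vartheta$ and $\nu$ can be chosen independently of $d$. Carry out the preceding proof with $d=\nu+1$. All forms and their partial minima have Kronecker structure, so Theorem 4 can replace Lemma 3(b). Removing the factor $I_d$ gives a solution of degree zero for $d=1$.

For the last claim, we may assume that some dimension-free strict bound exists, and fix $c$ in (15) once for all $d$. With $f=mq$, every strict bound satisfies
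$$x^\top Xx\ge\frac\beta n\sum_{t=0}^{n-1}\rho^{-2t}\|C_p(A+mBC)^tx\|^2.$$
By observability and since $\alpha=0$, (18) holds with a $\vartheta>0$ that does not depend on $X$. ∎

## 6. TWO ILLUSTRATIVE EXAMPLES

Let $d=1$, $m=-1$, $L=1$, $\rho=1$, $\alpha=0$ and $\beta=1$. We say that $X$ is *certified by a time-invariant IQC* if there are a filter (3) and constant matrices $P$, $Z$, $\mathcal X$ with the following properties:

- The IQC (4) holds for all admissible signals.
- The series interconnection of (1) and (3), with state $\eta=\mathrm{col}(\xi,x)$, satisfies for all $(\eta,w)$
$$\eta_+^\top\mathcal X\eta_+-\eta^\top\mathcal X\eta+v^\top Pv\le0,\qquad\|C_px\|^2\le\eta^\top\mathcal X\eta+\xi^\top Z\xi.\tag{22}$$
- The lower right block of $\mathcal X$ is $X$.

This covers (Scherer, 2023, Theorem 8) with any filter lengths. It also covers the multipliers of Kharitenko (2026) with any valid terminal cost.

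**Theorem 11.** *In each of the following cases there is a system (1) with a matrix $X_*$ that passes the test of degree zero, and a vector $s\neq0$, such that $s^\top Xs\ge K\,s^\top X_*s$ for every $X$ certified by a time-invariant IQC:*

*(a) $C_p=C$, the order $n$ is any power of two, and $K=n/4$;*

*(b) $n=2$, $C_p\ne C$, and $K>0$ is arbitrary.*

Part (a) rests on the classical gap between power-bounded and polynomially bounded operators (Lebow, 1968). Part (b) uses the known fact that a constant quadratic storage also bounds the response to noise (see Van Scoy and Lessard, 2022).

**Proof.** In both cases $\|w_t\|\le\|z_t\|$ holds in every dimension, since $\gamma_{i\star}\ge0$. Let $e_i$ denote the standard unit vectors.

(a) Let $A$ be the nilpotent upper Jordan block, $B=\frac12e_n$ and $C=C_p=e_1^\top$. Then $z_0,\dots,z_{n-1}$ are the components of $x_0$, and $z_{t+n}=\frac12w_t$. Let $s=\mathrm{col}(s_0,\dots,s_{n-1})\in\{\pm1\}^n$ be the Rudin-Shapiro sequence. It satisfies $|\sum_js_j\lambda^j|^2\le2n$ for $|\lambda|=1$ (Rudin, 1959).

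Put $X_*:=(\frac12ss^\top+\frac14I)^{-1}$, so that $s^\top X_*s<2$. The diagonal entries of $X_*^{-1}$ equal $\frac34$. Hence $\|z_t\|^2\le\frac34x_0^\top(X_*\otimes I_d)x_0$ for all $t$ and $d$. Since (15) holds uniformly in $d$, Corollary 10 applies to $X_*$.

Now let $X$ be certified by a time-invariant IQC. For a real polynomial $u(\lambda)=\sum_{j=0}^Tu_j\lambda^j$, define
$$x_0=u_Ts,\qquad x_{t+1}=Ax_t+u_{T-t-1}s\quad(t<T).$$
Drive the filter with $z=Cx$ and $w=0$, which is admissible with $f=0$, and set
$$\mathcal N(u):=\eta_T^\top\mathcal X\eta_T+\sum_{t<T}v_t^\top Pv_t.$$
By time-invariance, leading zero coefficients do not change this value. So $\mathcal N$ is a quadratic form on polynomials, with $\mathcal N(1)=s^\top Xs$. From (4) and (22),
$$\mathcal N(\lambda u)\le\mathcal N(u),\qquad\mathcal N(u)\ge z_T^2=\Big(\sum_{j<n}u_js_j\Big)^2.$$
Multiplication by $\lambda$ is thus a contraction on the complexified Hilbert space generated by $\mathcal N$. The inequality of von Neumann (1951) gives $\mathcal N(u)\le\max_{|\lambda|=1}|u(\lambda)|^2\,\mathcal N(1)$. For $u_j=s_j$, this yields $n^2\le2n\,s^\top Xs$. Hence $s^\top Xs\ge n/2$, which proves (a).

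(b) For $T\in\mathbb N$ and $\theta:=1-1/T$, let $A=\mathrm{diag}(\theta,0)$, $B=e_1$, $C=e_2^\top$, $C_p=e_1^\top$ and $s=e_2$. Then $z_t=w_t=0$ for $t\ge1$. In every dimension, $\|y_t\|^2\le2\|x_0\|^2$, and (15) holds uniformly. So Corollary 10 applies to $X_*=3I$.

Let $X$ be certified by a time-invariant IQC. Take independent uniform signs $u_0,\dots,u_{T-1}$, put $u_T:=0$, and define
$$x_0=u_0s,\qquad x_{t+1}=Ax_t+Bw_t+u_{t+1}s,\qquad z_t=Cx_t,\qquad w_t=|z_t|.$$
The pair $(z,w)$ is admissible with $f(z)=\frac12z|z|$. For $t<T$ we have $z_t=u_t$ and $w_t=1$. Therefore $y_T=T(1-\theta^T)\ge T/2$.

Each sign has mean zero and is independent of the past. Adding it raises the expectation of $\eta^\top\mathcal X\eta$ by exactly $s^\top Xs$. With (4) and (22), we obtain
$$\frac{T^2}4\le\mathbb E\Big[\eta_T^\top\mathcal X\eta_T+\sum_{t<T}v_t^\top Pv_t\Big]\le T\,s^\top Xs.$$
Since $s^\top X_*s=3$, any $T\ge12K$ proves (b). ∎

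## 7. CONCLUSIONS

The strict finite-memory IQCs with a terminal cost for exponentially weighted slope-restricted gradients are described by an LMI hierarchy whose lowest level contains the OZF construction. With a finite initial phase, these IQCs certify all strict invariance bounds of strictly proper loops, while time-invariant IQCs can lose an unbounded factor.

We have not bounded the degree needed in a fixed small dimension, and we have not tried to optimize the memory estimates. It also remains open whether the loss in Theorem 11 is unbounded at a fixed order when $C_p=C$.
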